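# Dot-product feedback and the instability of deep pipelined Conjugate Gradient methods near the Chebyshev shifts

Claude

*Autonomous unpublished manuscript*

**Keywords.** Pipelined Krylov subspace methods, Conjugate Gradients, numerical stability, Chebyshev shifts, normal modes.

**AMS subject classifications.** 65F10, 65G50, 65Y05.

**Abstract.** Existing analyses of the deep pipelined Conjugate Gradient method p($l$)-CG attribute the amplification of rounding errors to the inverse of a banded basis transformation matrix $G$. We ask whether a bounded $G^{-1}$ makes the method stable, and show that it does not: errors also feed back through the dot products that define $G$. For problems whose spectral density is positive on an interval, with distinct shifts inside that interval, we determine the exponential growth rate of first-order errors exactly. It is given by the zeros of an explicit polynomial. If the Chebyshev shifts are computed from an interval whose upper end is wrong by a small fraction $\eta$ of its length, the rate of the original method is asymptotic to $c_l\sqrt{|\eta|}$ for each fixed $l\ge3$, with an explicit $c_l\in(0.70,0.80)$. The later variant with three-term recurrences, in the form that computes all $2l+1$ dot products, has a rate of order $|\eta|$ for $l\ge 2$. On a tridiagonal model problem, suitably chosen local errors of size $\epsilon$ then reach order one in $O(\log(1/\epsilon))$ iterations while the computed $G^{-1}$ stays bounded. Finally we give a modification, with no extra matrix-vector product, for which $G^{-1}$ does yield a posteriori error bounds.

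## 1. Introduction

The Conjugate Gradient (CG) method solves a symmetric positive definite system $Ax=b$ with one sparse matrix-vector product (SPMV) and two dot products per iteration. On large parallel machines the dot products are the bottleneck. The p($l$)-CG method of Cornelis, Cools and Vanroose [6], which builds on pipelined GMRES [8], overlaps them with $l$ further iterations. Besides the Lanczos basis $V$, with $AV=VH$, it maintains an auxiliary basis $Z=VG$, with $AZ=ZB$, that depends on $l$ shifts. The recommended shifts are the Chebyshev points of the spectral interval.

Cools [3] analyzed the method in finite precision and expressed the defect in the Lanczos relation as a matrix of local errors times $\bar G^{-1}$, where bars denote computed quantities. That paper also compares the Chebyshev shifts with those of an interval that is 0.5% too long, and relates the difference to $\bar G^{-1}$. Cools, Cornelis and Vanroose [4] then removed $G$ from the vector updates by means of three-term recurrences; see also [5]. Their variant still computes $H$ from $G$.

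The expression in [3], repeated in [4], rests on the identity $\bar G\bar B=\bar H\bar G$. However, the algorithm enforces only two diagonals of this identity. The others hold only as accurately as the dot products allow, and those are formed from vectors that already carry errors. This suggests a question that appears not to have been asked: *if $G^{-1}$ is bounded, for which shifts is this feedback loop stable?*

This paper makes three contributions.

1. For problems whose spectrum fills an interval, we compute the exact growth factor $\varrho$ of first-order errors for four published forms of the method (Theorem 3.1). On a model problem we show that the growth continues until the errors are of order one (Theorem 3.2). In particular, the expression in [3] omits a term that can dominate.
2. We show that $\varrho=1$ for $l=1$ and find the exact stability regions of three of the forms for $l=2$ (Proposition 4.1). For every $l\ge3$ and all four forms, the Chebyshev shifts lie on the boundary of the unstable set (Theorem 4.2).
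3. We remove the feedback by changing the scalar part of the algorithm (Theorem 5.1).

Instabilities caused by recursively predicted dot products are known for single-reduction CG; see Meurant [11] and Chen and Carson [2]. The computation of $G$ is a banded relative of the Pythagorean Gram–Schmidt process [15]. We know of no earlier stability analysis of the coupled scalar and vector recurrences of p($l$)-CG. Our tools are classical: normal modes, the splitting of Jordan blocks [12], and the passage from linear to nonlinear instability [10].

We use the normwise error model, in which each computed scalar or vector may receive an arbitrary local error of order $\epsilon$. The lower bounds concern worst-case errors in this model, not a particular IEEE execution.

Section 2 states the recurrences. Section 3 derives the growth factor, Section 4 evaluates it, and Section 5 presents the countermeasure.

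## 2. Recurrence relations in p($l$)-CG

### 2.1. Four variants of the method

Let $H$ be the tridiagonal Lanczos matrix, with diagonal entries $\gamma_j$ and off-diagonal entries $\delta_j$. Given real shifts $\sigma_0,\dots,\sigma_{l-1}$, put $P_k(\lambda)=\prod_{i<k}(\lambda-\sigma_i)$ and $P=P_l$. The auxiliary vectors are $z_j=P_j(A)v_0$ for $j\le l$ and $z_j=P(A)v_{j-l}$ for $j\ge l$. The matrix $G$ is upper triangular with $2l+1$ diagonals, and $G_j$ denotes its leading block of order $j$. After its first columns, $B$ is $H$ moved $l$ places down the diagonal.

The order in which independent operations are scheduled does not affect their results. We therefore group the operations of [3, Algorithm 3] by polynomial degree. After the start-up phase, *step $j$* determines $z_j$, column $j$ of $G$, the pair $\gamma_{j-1},\delta_{j-1}$, and $v_j$ from

$$\delta_{j-l-1}z_j=(A-\gamma_{j-l-1})z_{j-1}-\delta_{j-l-2}z_{j-2},\tag{2.1}$$

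$$g_{k,j}=(z_j,v_k),\qquad j-2l\le k\le j-l,\tag{2.2}$$

$$(G^TG)_{k,j}=(z_j,z_k),\qquad j-l<k\le j,\tag{2.3}$$

$$(GB-HG)_{k,j-1}=0,\qquad k=j-1,\ j,\tag{2.4}$$

$$z_j=\sum_{k=j-2l}^{j}g_{k,j}v_k.\tag{2.5}$$

We call this **variant I**. **Variant II** is the method of [4], as printed in [5, Algorithm 1]. It sets $z^{(l)}_j=z_j$ and $v_j=z^{(0)}_j$, and replaces (2.5) by

$$\delta_{j-k-1}z^{(k)}_j=z^{(k+1)}_j+(\sigma_k-\gamma_{j-k-1})z^{(k)}_{j-1}-\delta_{j-k-2}z^{(k)}_{j-2},\qquad 0\le k<l.\tag{2.6}$$

As noted in [4, 5], one can save $l$ dot products by using (2.2) only for $k=j-l$ and copying $g_{k,j}=g_{j-l,k+l}$ for $k<j-l$. This gives **variants I′ and II′**.

The *state* $S_j$ consists of the outputs of steps $j-2l+1,\dots,j$. Near the exact run, it is a smooth function of $S_{j-1}$.

The Lanczos defect $F=A\bar V-\bar V\bar H$ satisfies

$$F\bar G=(A\bar Z-\bar Z\bar B)-A(\bar Z-\bar V\bar G)+(\bar Z-\bar V\bar G)\bar B+\bar V(\bar G\bar B-\bar H\bar G).\tag{2.7}$$

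Column $j$ of $F$, divided by $\bar\delta_j$, is the basis gap of [3]. In variant I the first three terms of (2.7) are local errors. The last term is the one that [3] omits.

### 2.2. Interval problems

An *interval problem* is a self-adjoint operator $A$ on the closed span of an infinite Lanczos sequence, with spectrum $[\lambda_{\min},\lambda_{\max}]$, such that

$$\gamma_j\to\tfrac12(\lambda_{\max}+\lambda_{\min}),\qquad \delta_j\to\tfrac14(\lambda_{\max}-\lambda_{\min}).$$

By Rakhmanov's theorem [14], these limits hold whenever the spectral measure of $v_0$ is supported on the interval and has almost everywhere positive density there.

The *model problem* is $A=\operatorname{tridiag}(1,d,1)$ with $d>2$, where $b$ is the first unit vector and $x_0=0$. Its Lanczos vectors are the unit vectors, and its interval is $[d-2,d+2]$.

The recurrences are invariant, up to scaling, under affine changes of $A$ and the shifts. Except when discussing residuals, we therefore normalize the interval to $[-2,2]$. **In Sections 2–4 the normalized shifts are distinct and lie in $(-2,2)$.** Define

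$$g(w)=w^lP(w+w^{-1})=\sum_{q=0}^{2l}g_qw^q .$$

Then $g_0=1$ and $g_q=g_{2l-q}$, and the zeros of $g$ are simple and lie on the unit circle. The Chebyshev shifts correspond to $g(w)=1+w^{2l}$.

**Lemma 2.1.** *For the model problem, $\sup_j\|G_j^{-1}\|_{\max}<\infty$.*

*Proof.* We have $g_{j-q,j}=g_q$ for $j\ge2l$. By $G^{-1}G=I$, each row of $G^{-1}$ eventually satisfies the recurrence with characteristic polynomial $g$, so it is bounded. The rows of index at least $2l$ are translates of one another. ∎

## 3. Analyzing error propagation through the dot products

### 3.1. The characteristic polynomial

Take $2l+1$ unknowns $\nu_0,\nu_1,e_2,\dots,e_{2l}$. Extend $\nu_n$ to all integers with period two, and put $e_n=0$ for $n\notin[2,2l]$. For a complex parameter $t$, define $\psi_n$ by the power series

$$\sum_n\psi_nw^n=\frac{\sum_ne_nw^n}{g(tw)}\quad\text{in variants I, I′},\qquad\psi_n=0\quad\text{in variants II, II′}.$$

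Consider the linear system

$$\sum_{q=0}^{2l}g_qt^q\,(\nu_{q+m}+e_{q+m}+e_{q-m})=0,\qquad0\le m<l,\tag{3.1}$$

$$N_n:=\nu_n+e_n+\sum_{q=0}^{2l}g_qt^q\psi_{q-n}=0,\qquad l\le n\le2l.\tag{3.2}$$

In the primed variants, the equations (3.2) with $n>l$ are replaced by $e_n=e_{2l-n}$. The determinant $\chi(t)$ of the system is a polynomial, and $\chi(0)\ne0$ by inspection. Define the *growth factor*

$$\varrho=\max\big(\{1\}\cup\{|t|^{-2}:\chi(t)=0\}\big).$$

It depends only on the variant and the normalized shifts.

**Theorem 3.1.** *For every interval problem and each of the four variants, the first-order amplification $K_j=\max_{5l\le i\le j}\|\partial S_j/\partial S_i\|$ satisfies*

$$\lim_{j\to\infty}K_j^{1/j}=\varrho .$$

*Proof.* We use a standard fact. If $L_j\to L$ in norm and $\theta$ exceeds the spectral radius of $L$, then $\|L_j\cdots L_{i+1}\|\le C\theta^{j-i}$. It follows by passing to an equivalent norm in which $\|L\|<\theta$.

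*Reduction to a finite matrix.* Expand the perturbation of a vector produced in step $i$ in the exact basis $(v_k)$, and call $i-k$ the *offset* of its $k$-th component. Split a perturbation of the state into three parts:

- the *front*, consisting of the negative offsets;
- the *window*, consisting of the offsets $0,\dots,3l$ and all scalars;
- the *tail*, consisting of the offsets above $3l$.

In (2.1), (2.5) and (2.6), a component of offset $n$ depends only on components of offset at most $n$ and, if $n\ge0$, on scalars. The exact vectors in the dot products of step $j$ lie in $\operatorname{span}(v_{j-3l},\dots,v_j)$, so the linearized dot products do not involve the tail. Hence $\partial S_j/\partial S_{j-1}$ is block triangular, with uniformly bounded blocks.

The front and tail diagonal blocks are also diagonal blocks of the block triangular operator obtained by leaving the scalars unperturbed. That operator converges in norm. Its limit is a triangular arrangement of nilpotent shifts and companion operators, for $\zeta^2-A\zeta+1$ and for either $g(\zeta)$ or the quadratics $\zeta^2-\sigma_k\zeta+1$. The limit therefore has spectral radius one.

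The window blocks are finite matrices $\mathcal T_j$. They converge to the matrix $\mathcal T$ that belongs to $\gamma_j\equiv0$, $\delta_j\equiv1$. Let $r$ be the spectral radius of $\mathcal T$. Variation of constants gives

$$\|\partial S_j/\partial S_i\|\le C_\theta\,\theta^{j-i}\qquad\text{for every }\theta>\max(1,r).\tag{3.3}$$

Conversely, $K_j\ge1$. If $r>1$, take $\theta<r$ larger than the moduli of the nondominant eigenvalues. Choose norms in which $\mathcal T$ expands the dominant spectral subspace by more than $\theta$ and has norm less than $\theta$ on the complementary one. For large $j$, the matrix $\mathcal T_j$ preserves the cone in which the dominant component is the larger, and it expands that component by at least $\theta$. Thus $K_j^{1/j}\to\max(1,r)$.

It remains to show that, for $0<|t|<1$, the number $\mu=t^{-2}$ is an eigenvalue of $\mathcal T$ exactly when $\chi(t)=0$.

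*Normal modes.* Consider the constant-coefficient recurrences for all $j\in\mathbb Z$. Write the perturbations of $V,Z,G,H$ as $VX,VY,\Gamma,h$. An eigenvector of $\mathcal T$ gives a solution of the window equations, with zero front, that is proportional to $\mu^j$. It extends uniquely to the tail, one offset at a time, because the pivot in (2.1) is $\mu-1\ne0$ and the other vector recurrences are explicit.

Eigenvectors thus correspond to nonzero solutions in which $X$ and $Y$ are upper triangular and each perturbation matrix has the form $M_{k,j}=m_{j-k}\,t^{-j-k}$. Identify such a matrix with the formal series $\sum m_nw^n$. Transposition replaces $w$ by $1/w$, and products with $H$, $G$ and $G^T$ multiply the series by the following factors:

| $HM$ | $MH$ | $GM$ | $MG$ | $G^TM$ |
|---|---|---|---|---|
| $x=w/t+t/w$ | $y=tw+1/(tw)$ | $g(w/t)$ | $g(tw)=(tw)^lP(y)$ | $g(t/w)$ |

Here $B=H$, and the perturbation of $B$ is $t^{2l}h$, where $h=h_0+h_1(w+w^{-1})$.

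Since $x-y=(t-t^{-1})(1-w^2)/w$, the power series $X^0=h/(x-y)$ has the form $\frac12\omega_0+\sum_{n\ge1}\omega_nw^n$, with $\omega_n$ of period two. The map $(h_0,h_1)\mapsto(\omega_0,\omega_1)$ is bijective. Put $\omega=X^0+(X^0)^T$ and $\nu=\omega G$. Then $\nu_n$ has period two and

$$\nu_0\pm\nu_1=g(\pm t)(\omega_0\pm\omega_1).\tag{3.4}$$

As $g(\pm t)\ne0$, we may use $\nu_0,\nu_1$ as unknowns in place of $h$.

*The linearized recurrences.* Equation (2.1) becomes $(x-y)Y=t^{2l}g(w/t)h$, so $Y=(tw)^lP(x)X^0$. Hence

$$E:=Y-X^0G-\Gamma=(tw)^l\,\frac{P(x)-P(y)}{x-y}\,h-\Gamma\tag{3.5}$$

is a polynomial $\sum_{n=0}^{2l}e_nw^n$, which we use in place of $\Gamma$. The linearization of $GB-HG$ is $(x-y)E$. Thus (2.4) says that $e_0=e_1=0$.

Write $X=X^0+\Psi$. Equation (2.5) gives $\Psi G=E$. In (2.6), the perturbations $VY^{(k)}$ of the intermediate bases satisfy

$$(y-\sigma_k)Y^{(k)}+(tw)^kP_k(x)h=Y^{(k+1)}/(tw).$$

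Downward induction gives $Y^{(k)}=(tw)^kP_k(x)X^0$, and so $\Psi=0$. In all variants, therefore, $\Psi=\sum\psi_nw^n$.

The linearization of $Z^TZ-G^TG$ is $G^T(\nu+E)+E^TG$. By (2.3) it vanishes at offsets $0,\dots,l-1$, which is (3.1). The linearization of $V^TZ-G$ is $\nu+E+\Psi^TG$. By (2.2) it vanishes at offsets $l,\dots,2l$, which is (3.2).

Finally, copying means $\Gamma_n=\Gamma_{2l-n}$. The first term on the right of (3.5) has this symmetry, so copying is equivalent to $e_n=e_{2l-n}$. Every substitution above is reversible. ∎

### 3.2. Relation to the basis gap and the residual gap

We now leave the linear regime. For the model problem put

$$\kappa=\frac{d+2}{d-2},\qquad\alpha=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

As in [3], the iterate and its recursive residual are $\bar x_j=\bar V_j\bar y$ and $\bar r_j=-\bar\delta_{j-1}\bar y_{j-1}\bar v_j$. Here $\bar y=\bar H_j^{-1}(1,0,\dots,0)^T$, and $\bar H_j$ is the leading block of order $j$.

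**Theorem 3.2.** *Fix $d$, a variant, and shifts with $\varrho>1$. There are $c,C>0$ with the following property. For every small $\epsilon$, there are local errors of size at most $\epsilon$, confined to $3l$ fixed steps, and an index $J=\log(1/\epsilon)/\log\varrho+O(1)$, such that on the model problem of any order above $J+1$:*

*(a) $\|\bar G_J^{-1}\|_{\max}\le C$, but $\|\bar G_J-G_J\|_{\max}\ge c$.*

*(b) In variants I and I′, one of the first $J$ columns of $F$ has norm at least $c$. If moreover $\alpha\varrho>1$, then for some $j\le J$,*

$$\|b-A\bar x_j-\bar r_j\|\ge c\,\epsilon^{\log(1/\alpha)/\log\varrho}.$$

*(c) If the system (3.1)–(3.2) has a solution with $\nu\ne0$ at a zero of $\chi$ of least modulus, then $|\|\bar v_j\|^2-1|+|(\bar v_j,\bar v_{j-1})|\ge c$ for some $j\le J$.*

The exponent in (b) is less than one. If the last term of (2.7) were absent, (a) would force the columns of $F$ to be $O(\epsilon)$.

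*Proof.* By Proposition 4.1 below, $l\ge2$. Choose a mode with $|\mu|=\varrho$. Take it real if $\mu$ is real, and with $h\ne0$ in case (c).

The mode has $E\neq0$. Otherwise (3.1) for $m=0,1$ would give $g(\pm t)(\nu_0\pm\nu_1)=0$, and the mode would vanish. It also has $\Gamma\ne0$. Indeed, the polynomial $(tw)^{l-1}(P(x)-P(y))/(x-y)$ has constant term $1+t^2+\dots+t^{2l-2}\ne0$. So $\Gamma=0$ and $e_0=e_1=0$ would give $h=0$ in (3.5).

Fix $i_0$ so large that $\mathcal T_j=\mathcal T$ for $j\ge i_0-3l$. Let $s$ be a small fixed multiple of the real part of the mode, restricted to the window at step $i_0$. In the $3l$ steps ending at $i_0$, choose the local errors so that each computed quantity deviates from its exact value by $\epsilon$ times this restricted mode. These errors are at most $\epsilon$ if the multiple is small enough. Copied entries need no error, since in the last $2l$ steps they follow the mode automatically. Thus $\bar S_{i_0}=S_{i_0}+\epsilon s$. Every vector of step $j$ stays in $\operatorname{span}(v_0,\dots,v_j)$, so truncating $A$ has no effect.

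Put $s_j=(\partial S_j/\partial S_{i_0})s$ and $D_j=\bar S_j-S_j$. The window of $s_j$ follows the mode, and its tail is driven through a subexponential propagator. Hence $\|s_j\|\le C\varrho^j$. The steps have uniformly bounded second derivatives near the exact states. Taking $\varrho<\theta<\varrho^2$ in (3.3), we obtain by induction

$$\|D_j-\epsilon s_j\|\le C\sum_{i_0\le i<j}\theta^{j-i}\|D_i\|^2\le C'(\epsilon\varrho^j)^2\tag{3.6}$$

as long as $\epsilon\varrho^j\le c_0$, where $c_0$ is a small constant. Let $J$ be the last such index.

Suppose an error quantity equals $a\mu^j$ on the mode, with $a\ne0$. Its real part has modulus at least $c_1\varrho^j$ for one of any two consecutive $j$. By (3.6), for $c_0$ small, its actual value is then bounded away from zero at some $j$ just below $J$.

Apply this to an entry of $\Gamma$. In variants I and I′, apply it to the lowest nonzero diagonal of the linearized defect $(x-y)\Psi$, whose offset $p$ satisfies $1\le p<2l$. In case (c), apply it to the offsets $0$ and $1$ of $X+X^T$, which are $\omega_0$ and $\omega_1$. This gives the three lower bounds of order one.

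The moduli of the entries of $\bar G_J-G_J$ sum to $O(c_0)$. Lemma 2.1 and the identity $\bar G^{-1}=G^{-1}-G^{-1}(\bar G-G)\bar G^{-1}$ therefore complete (a).

For the residual, note that $b-A\bar x_j-\bar r_j=-\sum_{m<j}F_{:,m}\bar y_m$. The exact matrix satisfies $|(H_j^{-1})_{k,m}|\le C\alpha^{|k-m|}$. The last entry of the exact coefficient vector has modulus $1/\det H_j\asymp\alpha^j$. In the weighted norm $\max_m\alpha^{-m}|u_m|$, the operator $H_j^{-1}(\bar H_j-H_j)$ has norm at most $C\sum_{m\le j}\epsilon\varrho^m=O(c_0)$. Hence $|\bar y_m|\le C\alpha^m$ and $|\bar y_{j-1}|\ge c\alpha^j$.

In coordinate $j-1-p$ of the sum, only $m=j-1$ contributes to first order. For $j=J-1$ or $j=J$, this coordinate has modulus at least

$$c\,\epsilon\varrho^j\alpha^j-C\sum_{m<j}(\epsilon\varrho^m)^2\alpha^m\ \ge\ \epsilon\varrho^j\alpha^j\,(c-C'c_0),$$

because $\varrho^2\alpha>1$. Since $\epsilon\varrho^J\asymp1$, (b) follows. ∎

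## 4. Further analysis of the growth factor

### 4.1. Short pipelines

**Proposition 4.1.** *For $l=1$, all variants have $\varrho=1$. For $l=2$, where $g_1=-(\sigma_0+\sigma_1)$ and $g_2=2+\sigma_0\sigma_1$, one has $\varrho=1$ exactly when*

- *$g_1=0$ or $g_1^2\le g_2\le2$, in variant I;*
- *$-2g_1^2\le g_2\le0$, in variant II;*
- *$g_2\le2$, in variant II′.*

In variant I, the condition $g_1^2\le g_2$ describes the ellipse $\sigma_0^2+\sigma_0\sigma_1+\sigma_1^2\le2$. The Chebyshev shifts $\pm\sqrt2$ lie on its boundary.

*Proof.* For $l=1$, the system reduces to $\nu_1=0$ and $(1\mp t^2)\nu_0=0$, with the lower sign in the primed variants.

Let $l=2$. In variants I and II, (3.2) gives $e_4=-\nu_0$ and $e_3=-\nu_1$. It also gives $\nu_0=-(1+t^4)e_2$ in variant I and $\nu_0=-e_2$ in variant II. Equations (3.1) become

$$(1-t^4)\nu_0+g_1(t-t^3)\nu_1+g_2t^2(\nu_0+2e_2)=0,\qquad\nu_1+g_1t\nu_0+g_1(t+t^3)e_2=0.$$

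After removing a factor $1-t^2$ in variant I, the characteristic equations in $\mu=t^{-2}$ are

$$\text{I: }\ (\mu+1)(\mu^2-g_2\mu+1)+g_1^2(\mu-1)=0,\qquad\text{II: }\ \mu(\mu^2-g_2\mu-1)+g_1^2(\mu-1)=0 .$$

The substitution $\mu=(1+p)/(1-p)$ turns them into

$$\text{I: }\ g_1^2p^3+(2+g_2-2g_1^2)p^2+g_1^2p+2-g_2=0,$$

$$\text{II: }\ (g_2+2g_1^2)p^3+(4+g_2-4g_1^2)p^2+(4-g_2+2g_1^2)p-g_2=0.$$

A real polynomial $\sum_{i\le3}a_ip^i$ that is positive at $p=1$ has no zero with $\operatorname{Re}p>0$ exactly when all $a_i\ge0$ and $a_1a_2\ge a_0a_3$. This gives the claim for variant I and the necessity for variant II.

For sufficiency in variant II, $P(\pm2)>0$ and $g_2\le0$ give $g_2>2|g_1|-2$ and $|g_1|<1$. Then $a_1,a_2>0$, and $a_1a_2-a_0a_3=8\big((1-g_1^2)(2+g_1^2)+g_1^2g_2\big)>0$.

In variant II′ we have $e_3=e_4=0$ and $e_2=-\nu_0$. The remaining system is triangular, with determinant $(1-g_2t^2+t^4)(1+g_2t^2+t^4)$. Since $g_2>-2$, the claim follows. ∎

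### 4.2. Shifts near the Chebyshev points

Measure the distance to the Chebyshev shifts by $\tau=\max_{0<q<2l}|g_q|$. All small real values of $g_1,\dots,g_l$ correspond to distinct shifts in $(-2,2)$.

**Theorem 4.2.** *Fix $l\ge2$. At $\tau=0$, all four variants have $\varrho=1$. As $\tau\to0$, the following hold, with $r$ ranging over the integers.*

*(i) In variant I, for $l\ge3$,*

$$l\log\varrho=\max_r\Big|\sum_{1\le k<l/2}g_{2k}\sin\frac{2\pi rk}{l}\Big|^{1/2}+o(\sqrt\tau).$$

*(ii) In variant I′, with $s=l\bmod2$,*

$$l\log\varrho=\Big(|g_{l-s}|\cos\frac{s\pi}{2l}\Big)^{1/2}+o(\sqrt\tau).$$

*(iii) In variant II,*

$$l\log\varrho=\max_r\sum_{k=1}^{l-1}g_{2k}\cos\frac{2\pi rk}{l}+O(\tau^2).$$

*For small $\tau$ with $\varrho>1$, the hypothesis of Theorem 3.2(c) holds.*

*(iv) In variant II′, $\log\varrho=O(\tau)$. For $l\ge3$, there is a ray in the space of $(g_1,\dots,g_l)$ along which $\log\varrho\ge c\tau$ with $c>0$.*

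The square roots come from the following elementary case of Jordan block splitting.

**Lemma 4.3.** *Let $R(u,g)$ be a matrix of order $p\ge2$, analytic near $u=0$, $\tau=0$, with a distinguished index $*$. Suppose that at $\tau=0$ the only nonzero entries of $R-uI$ are entries $a_m(u)$ in positions $(m,*)$ with $m\ne*$. Put*

$$\beta=\sum_{m\ne*}R_{*,m}(0,g)\,a_m(0).$$

*Then the zeros of $\det R$ near $u=0$ are $O(\sqrt\tau)$, and their largest real part is $|\operatorname{Re}\sqrt\beta|+o(\sqrt\tau)$.*

*Proof.* Multiply column $*$ by $\sqrt\tau$ and divide row $*$ by $\sqrt\tau$. The result is $uI+O(\sqrt\tau)$, which proves the first claim. For bounded $\xi$,

$$\tau^{-p/2}\det R(\sqrt\tau\,\xi,g)=\xi^{p-2}(\xi^2-\beta/\tau)+O(\sqrt\tau).$$

Since $\beta/\tau$ is bounded, Hurwitz's theorem applies along any sequence on which it converges. ∎

*Proof of Theorem 4.2.* Write $T=t^{2l}=\mu^{-l}$. In each case below, the determinant at $\tau=0$ vanishes only where $T=\pm1$. This proves the first claim. It also shows that, for small $\tau$, only the zeros near those points need to be examined.

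**(i)** Use the unknowns $\Omega_n=\omega_n+\psi_n$ for $0\le n\le2l$. By (3.4), this change of variables adds zeros only on the unit circle. We have $\omega_n=\Omega_{n\bmod2}$, and

$$N_n=\sum_qg_qt^q\,\Omega_{|n-q|}\quad(0\le n\le2l),\qquad N_n=\nu_n\quad(n>2l).$$

Equation (3.1) reads $\sum_qg_qt^qN_{q+m}=0$.

Eliminate $\Omega_n$ for $n>l$ by $N_n=0$, which gives $\Omega_n=-T\Omega_{2l-n}+O(\tau)$. Index the equations (3.1) by $m$ and the equation $N_l=0$ by $l$. At $\tau=0$, their left-hand sides are

$$\begin{array}{ll}
(1-T^2)\,\Omega_0,&m=0,\\
(1+T)\,\Omega_m,&m=1,\ l,\\
(1-T^2)\,\Omega_m+T(1+T)\,\Omega_{m\bmod2},&2\le m<l.
\end{array}$$

Near $T=-1$, this matrix is $1+T$ times an invertible matrix. The zeros there move by $O(\tau)$.

Near a point $t_0=e^{i\pi r/l}$, where $T=1$, take $u=1-T^2$ as a coordinate. Eliminate $\Omega_1$ and $\Omega_l$ by rows $1$ and $l$, which changes row $0$ by $O(\tau^2)$. Lemma 4.3 now applies with $*=0$, where $a_m(0)=2$ for even $m\in[2,l-1]$ and $a_m=0$ for odd $m$.

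To find $R_{0,m}$ at $t_0$, set $\Omega_m=1$ and set the rest of $\Omega_0,\dots,\Omega_l$ to zero. Then $\Omega_{2l-m}=-1+O(\tau)$, while the other $\Omega_n$ and all $N_n$ are $O(\tau)$. Since $N_{2l}=0$ and $g_q=g_{2l-q}$, we obtain, up to $O(\tau^2)$,

$$R_{0,m}=N_0-N_{2l}=\sum_qg_q(t_0^q-t_0^{-q})\Omega_q=2g_m(t_0^m-t_0^{-m}).$$

Hence

$$\beta=8i\sum_{1\le k<l/2}g_{2k}\sin\frac{2\pi rk}{l}+O(\tau^2).$$

Now use $|\operatorname{Re}\sqrt{8ia}|=2\sqrt{|a|}$ for real $a$, and $2l\log|\mu|=\operatorname{Re}u+O(|u|^2)$.

In the remaining cases we use the unknowns $f_n=\nu_n+e_n$, so that $\nu_n=f_{n\bmod2}$.

**(ii)** The unknowns are $f_0,\dots,f_l$. At $\tau=0$, row $m$ of (3.1) is $(1+T)f_m$, and $N_l=(1+T)f_l-Tf_s$. Apply Lemma 4.3 with $u=1+T$ and $*=s$, at $t_0=e^{i\phi}$, where $\phi$ is an odd multiple of $\pi/(2l)$. The unknown $f_l$ enters row $s$ through $q=l\pm s$. Thus

$$\beta=g_{l-s}\,t_0^l(t_0^s+t_0^{-s})=\pm2i\,g_{l-s}\cos s\phi .$$

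Here $l\log|\mu|=\operatorname{Re}u+O(|u|^2)$, and $\phi=\pi/(2l)$ gives the maximum.

**(iii)** Now $f_l=\dots=f_{2l}=0$. The matrix of (3.1) in $f_0,\dots,f_{l-1}$ is $\operatorname{diag}(1-T,1,\dots,1)+O(\tau)$, so a null vector has $\nu_0=f_0\ne0$. The $(0,0)$ entry is exactly $1-\sum_{k=1}^lg_{2k}t^{2k}$. By taking the Schur complement, the zeros satisfy

$$1-t^{2l}=\sum_{k=1}^{l-1}g_{2k}t^{2k}+O(\tau^2).$$

Expand about the simple zeros $e^{i\pi r/l}$. The sum is real there because $g_{2k}=g_{2l-2k}$. Its values add up to zero over $r=0,\dots,l-1$, so their maximum is nonnegative. This proves (iii).

**(iv)** Here $f_l=0$ and $f_{2l-n}=f_n$. Define matrices of order $l$ by $(M_qf)_m=\nu_{q+m}+e_{q+m}+e_{q-m}$. Then $M_0=I$ and $M_{2l-q}=M_q$. After division by $t^l$, the matrix of (3.1) is

$$uI+\sum_{0<q<2l}g_qt^{q-l}M_q,\qquad u=t^l+t^{-l}.$$

This shows that $\log\varrho=O(\tau)$.

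At $t_0=e^{i\pi/(2l)}$, the sum equals $g_lM_l+\sum_{0<q<l}2g_q\sin(q\pi/2l)M_q$. Any real combination $M$ of $M_1,\dots,M_l$ therefore arises along some ray, up to a positive factor. Along that ray, the zeros are $u=-\tau\lambda+o(\tau)$, where $\lambda$ runs over the eigenvalues of the suitably scaled $M$. Also $l\log|t|=\frac12\operatorname{Im}u+O(|u|^2)$. Nonreal eigenvalues come in conjugate pairs, so it suffices to find an $M$ that has one.

For $l\ge3$, the definition gives:

- $M_1$ has ones on the superdiagonal and zeros elsewhere;
- $M_2$ is upper triangular, with diagonal $(-1,0,\dots,0,1)$;
- $M_3$ is upper Hessenberg, and its only nonzero subdiagonal entries are the first, $-1$, and the last, $1$.

For $W_\pm=M_2\pm M_3$ it follows that

$$\operatorname{tr}(M_1W_\pm)=\operatorname{tr}(M_1^2W_\pm)=0,\qquad\operatorname{tr}(M_1W_+^2)-\operatorname{tr}(M_1W_-^2)=4 .$$

Choose $W=W_\pm$ with $\operatorname{tr}(M_1W^2)\ne0$, and put $M=M_1+\theta W$. As $\theta\to0$, we have $\operatorname{tr}M^2=O(\theta^2)$ and $|\operatorname{tr}M^3|\asymp\theta^2$. A real spectrum would require $|\operatorname{tr}M^3|\le(\operatorname{tr}M^2)^{3/2}$, which fails for small $\theta\ne0$. ∎

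**Corollary 4.4.** *Use the Chebyshev shifts of the interval $[\lambda_{\min},\ \lambda_{\max}+\eta(\lambda_{\max}-\lambda_{\min})]$. Put $l'=l$ for odd $l$ and $l'=l/2$ for even $l$. For fixed $l$ and $\eta\to0$:*

| Variant | $\log\varrho$ is asymptotic to |
|---|---|
| I, $l\ge3$ | $c_l\sqrt{\lvert\eta\rvert}$, where $c_l^2=\frac1{l'}\cot\frac{\pi}{2l'}\in[\frac12,\frac2\pi)$ |
| I′, $l\ge2$ | $\big(\frac2l\cos\frac{s\pi}{2l}\big)^{1/2}\sqrt{\lvert\eta\rvert}$, where $s=l\bmod2$ |
| II, $l\ge2$ | $2\eta$ for $\eta>0$, and $2(l-1)\lvert\eta\rvert$ for $\eta<0$ |

*Proof.* Here $P(\lambda)=2(1+\eta)^l\cos\big(l\arccos\frac{\lambda-2\eta}{2+2\eta}\big)$. At $\eta=0$ and $\lambda=2\cos\phi$, its derivative in $\eta$ is $-2l\,(\sin l\phi+\sin(l-1)\phi)/\sin\phi$. Thus $g_q=-2l\eta+O(\eta^2)$ for $0<q<2l$.

For $0<r<l$ and even $l$, the sum $\sum_{1\le k<l/2}\sin(2\pi rk/l)$ equals $\cot(\pi r/l)$ for odd $r$ and $0$ for even $r$. For odd $l$, it equals $\frac12\cot(\pi r/2l)$ for odd $r$ and $-\frac12\tan(\pi r/2l)$ for even $r$. In both cases its modulus is largest at $r=1$. The sum $\sum_{k=1}^{l-1}\cos(2\pi rk/l)$ equals $l-1$ for $r=0$ and $-1$ for $0<r<l$. Insert these values in Theorem 4.2. ∎

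### 4.3. Interpreting the growth rates

**Remark 4.5 (Required accuracy of the spectral estimate).** Take the model problem and variant I with fixed $l\ge3$. Suppose $\lambda_{\max}$ is misjudged by $a\lambda_{\min}$, with $a\ne0$ fixed. As $\kappa\to\infty$, the exponent $\log(1/\alpha)/\log\varrho$ tends to $2/(c_l\sqrt{|a|})$, which is below one if $|a|>8$. For large $\kappa$, an error of nine times the *smallest* eigenvalue in the estimate of the *largest* therefore allows a residual gap that is a fractional power of $\epsilon$.

**Remark 4.6 (The 0.5% experiment).** The perturbed shifts in [3] correspond to $\eta=0.005$. For variant I with $l=3$, the leading term is $\log\varrho\approx0.054$, or one decimal digit every 43 iterations. The mechanism is thus strong enough to matter in a run of a few hundred iterations. This is only an indication, since the finite two-dimensional Poisson problem of [3] is not an interval problem.

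## 5. A countermeasure to dot-product feedback

Every growing mode has $E\ne0$, and by (3.5), $E$ measures the failure of $\bar G$ to be a shifted copy of $P(\bar H)$. That relation is known in exact arithmetic [3, 6]. We propose to use it to compute $G$, in the spirit of modified moment algorithms [7]. In this section $A$ is any symmetric matrix.

Put $s=\min(j,l)$, and define column $j$ of $\hat G$ as column $j-s$ of $P_s(\bar H)$. Then $\hat G\bar B=\bar H\hat G$ holds identically. The entries $\hat g_{k,j}$ with $k\le j-2$ involve only coefficients known before step $j$, while

$$\hat g_{j-1,j}=\bar\delta_{j-s}\cdots\bar\delta_{j-2}\sum_{k<s}(\bar\gamma_{j-s+k}-\sigma_k),\qquad\hat g_{j,j}=\bar\delta_{j-s}\cdots\bar\delta_{j-1}.\tag{5.1}$$

The modified step $j$ is as follows.

1. Compute $z_j$ as before, and evaluate $\hat g_{k,j}$ for $k\le j-2$.
2. Obtain the last two entries of the column from the equation in (2.3), with $k=j-1$ and $k=j$.
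3. Solve (5.1) for $\bar\gamma_{j-1}$ and $\bar\delta_{j-1}$.
4. Compute $v_j$ from (2.5).

The step uses one SPMV, two dot products and $O(l^2)$ scalar operations. The pipeline length is unchanged.

**Theorem 5.1.** *Suppose steps $0,\dots,m$ have been completed with distinct real shifts. Let $\Lambda$ bound $\|A\|$, $|\sigma_k|$, $|\sigma_k-\sigma_i|^{-1}$ for $k\ne i$, $|\bar\gamma_j|$, $\bar\delta_j^{\pm1}$ and $\|\bar v_j\|$. Let $\epsilon$ bound the local errors, namely the columns of $A\bar Z-\bar Z\bar B$ and $\bar Z-\bar V\hat G$ and the tridiagonal entries of $\bar Z^T\bar Z-\hat G^T\hat G$. Put $\Theta=\|\hat G_{m+1}^{-1}\|_{\max}$. Then, for $1\le j\le m-2l$,*

$$\|F_{:,j}\|\le Cm\Theta\epsilon,\qquad|\|\bar v_j\|^2-1|+|(\bar v_j,\bar v_{j-1})|\le Cm^3\Theta^5\epsilon,$$

*where $C$ depends only on $l$ and $\Lambda$.*

These are the quantities on which the theories of Paige [13] and Greenbaum [9] rest; compare [1] for $s$-step methods. The bounds are a posteriori, and they do not assume that $\bar V$ remains globally orthogonal.

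*Proof.* Use (2.7) with $\hat G$ in place of $\bar G$. Its last term vanishes, so all columns of $F$ of index below $m$ are $O(\varphi)$, where $\varphi=m\Theta\epsilon$.

Put $\Omega=\bar V^T\bar V-I$. By the symmetry of $A$, the entries of $\bar H\Omega-\Omega\bar H$ with indices below $m$ are $O(\varphi)$. From now on consider only indices up to $m-2l$, and polynomials $Q$ of degree at most $2l$ with bounded coefficients. Factors of $Q(\bar H)$ can then be moved across $\Omega$ with error $O(\varphi)$. In particular, $Q(\bar H)\Omega$ is symmetric up to $O(\varphi)$. Let $[Q]$ be the largest modulus of its tridiagonal entries.

The tridiagonal entries of $\hat G^T\Omega\hat G$ are $O(\epsilon)$. Those with indices at least $l$ give $[P^2]=O(\varphi)$. Those with indices at most $l$ give $(Q(\bar H)\Omega)_{0,0}=O(\varphi)$ for every $Q$, because the products $P_k^2$ and $P_kP_{k+1}$ form a monic basis.

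We claim that, for a shift $\sigma$ and $\deg Q<2l$,

$$[Q]\le Cm\Theta^2\big([(\lambda-\sigma)Q]+\varphi\big).\tag{5.2}$$

Let $W_j$ be the block of $Q(\bar H)\Omega$ with rows and columns $(j,j-1)$, where entries of index $-1$ are zero. Thus $W_0=O(\varphi)$. With $\bar\delta_{-1}=0$, put

$$U_j=\begin{pmatrix}(\sigma-\bar\gamma_j)/\bar\delta_j&-\bar\delta_{j-1}/\bar\delta_j\\1&0\end{pmatrix}.$$

Use row $j$ of $(\bar H-\sigma)Q(\bar H)\Omega$ in columns $(j,j-1)$, then the approximate symmetry, and then the same row in columns $(j+1,j)$. This gives

$$W_{j+1}=U_jW_jU_j^T+O\big([(\lambda-\sigma)Q]+\varphi\big).$$

Hence (5.2) follows once all products $U_{j-1}\cdots U_i$ are $O(\Theta)$.

Let $p_j$ be the orthonormal polynomials of $\bar H$. The divided differences $d_j=(p_j-p_j(\sigma))/(\lambda-\sigma)$ satisfy

$$\bar\delta_jd_{j+1}=(\sigma-\bar\gamma_j)d_j-\bar\delta_{j-1}d_{j-1}+p_j .$$

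For $j\ge i$, the coefficient of $p_i$ in $d_j$ is therefore the solution of the homogeneous recurrence at $\sigma$ with values $0$ and $1/\bar\delta_i$ at $j=i$ and $j=i+1$. Two consecutive values of $i$ determine both columns of the products, up to bounded factors.

Now $d_j$ is the quotient of $p_jP/(\lambda-\sigma)$ on division by $P$. The dividend has at most $2l-1$ nonzero coefficients in the basis $(p_k)$, and they are bounded. Since column $k+l$ of $\hat G$ represents $Pp_k$, the coefficients of the quotient are entries of $\hat G^{-1}$ applied to this coefficient vector. They are $O(\Theta)$, which proves (5.2).

Applying (5.2) twice shows that $[P^2/(\lambda-\sigma_k)]$ and $[P^2/(\lambda-\sigma_k)^2]$ are $O(m^2\Theta^4\varphi)$ for every $k$. The partial fraction expansion of $1/P^2$ writes the constant $1$ as a combination of these polynomials with bounded coefficients. Hence $[1]=O(m^3\Theta^5\epsilon)$. ∎

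## 6. Conclusions

A bounded inverse of the basis transformation matrix does not make p($l$)-CG stable. On interval problems with distinct interior shifts, the exponential growth of errors is determined by feedback through the dot products. For $l\ge3$, the Chebyshev shifts are neutrally stable, but they are limits of unstable shifts in all four variants. When the upper end of the spectrum is misjudged, the original method has a growth rate of order $\sqrt{|\eta|}$. Three-term recurrences reduce the rate to order $|\eta|$. For them we proved a loss of local orthogonality when all dot products are computed, but not a residual gap. Computing $G$ from $P(\bar H)$ restores $G^{-1}$ as the controlling quantity, although it does not keep $G^{-1}$ small.

We have not determined whether variant II′ with $l\ge3$ is stable along the particular family of shifts in Corollary 4.4. The expansions are for fixed $l$, and no numerical experiments were performed.
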